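\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\T}{{\rm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf Non-Symmetric Weights in Consensus Optimization and Economic Dispatch: Convergence in Dimension One, Divergence in Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the linearized method of multipliers for consensus optimization and economic dispatch still solves every convex problem when its doubly stochastic weights are not symmetric. The answer depends on the dimension $p$ of the local variable. For $p\ge2$, every non-symmetric weight matrix and every choice of stepsizes admit a strongly convex quadratic problem on which the iterates grow exponentially. The same holds for Tracking-ADMM. For $p=1$, the usual case in power systems, the method converges on every strongly connected balanced digraph under an explicit stepsize condition that does not involve the costs. No smoothness, strong convexity or boundedness is needed, and the non-ergodic $O(1/\sqrt{k})$ rates are retained. Two families of networks show that the condition is tight up to an absolute constant.
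\end{abstract}

\section{Introduction}
This paper concerns convex optimization over networks in which two neighbors need not weight each other equally. This happens whenever a link is one-way. It also happens on undirected networks, since a doubly stochastic matrix need not be symmetric. An algorithm meant for arbitrary convex costs must be tuned without knowing their curvature, and we want to know when this is possible.

With symmetric weights it is possible for both standard forms of coupling. P-EXTRA \cite{shi} handles consensus constraints, and Mirror-P-EXTRA \cite{nedic} and Tracking-ADMM \cite{falsone} handle a global equality. Qiu and Lin \cite{qiu} treated both forms with one linearized method of multipliers and obtained non-ergodic $O(1/\sqrt k)$ rates. Two features of \cite{qiu} prompt our question. Its analysis uses the square root of a symmetric Laplacian, while its experiment uses a random doubly stochastic matrix that is not stated to be symmetric. Moreover, its analysis allows any dimension $p$, while its experiment has $p=1$.

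For non-symmetric weights, the closest work is \cite{gharesifard}. It showed that continuous-time saddle-point dynamics fail on some balanced digraphs, and restored convergence with a gain that depends on the Lipschitz constant of the gradients. The guarantees in \cite{kia,zengyin,zeng,deng} also rely on smoothness or forms of strong convexity. Ref.~\cite{tegling} showed that second-order consensus becomes unstable on long directed rings. General convex costs can be handled by changing the algorithm, for example through increasingly accurate inner averaging \cite{aybat,khatana} or error feedback \cite{kovalev}.

These results leave open whether the unmodified method can be tuned from the network alone, or whether it at least tolerates a small asymmetry. We show that both answers are positive for $p=1$ and negative for $p\ge2$. Specifically, we prove the following.
\begin{enumerate}
\item For $p\ge2$, stepsizes that work for all convex costs exist if and only if the weights are symmetric. For $p\ge3$, a single problem defeats every parameter choice of the iteration in \cite{qiu}.
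\item For $p=1$, such stepsizes exist on every strongly connected balanced digraph. Prices and generator outputs converge, with the rates of \cite{qiu}.
\item The scalar stepsize condition involves the smallest grounded Laplacian eigenvalue. It is tight up to a constant on all biased rings, and this eigenvalue cannot be replaced by the spectral gap.
\end{enumerate}

The counterexamples adapt flutter and dissipation-induced instability from mechanics \cite{marsden}. The convergence proof combines a Popov-type multiplier \cite{zames} with an inequality specific to scalar costs (Lemma~\ref{lem:shift}). It also uses a running-maximum argument in the spirit of \cite{harrison}.

Section~\ref{sec:con} treats consensus optimization, and Section~\ref{sec:ed} transfers the results to economic dispatch. Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:end} states what remains open.

\textbf{Notation}: The all-one vector is $\one$, the $i$th unit vector is $e_i$, and the Euclidean norm is $\|\cdot\|$. For $S\succeq0$ we put $\|y\|_S^2=y^\T Sy$. A convex function $g$ has subdifferential $\partial g$ and conjugate $g^*$. An $n\times n$ matrix $M$ acts on $\R^{np}$ as $M\otimes I_p$.

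\section{Consensus Optimization}\label{sec:con}

\subsection{Problem Formulation}
A network of $n\ge2$ agents is to solve
\begin{equation}\label{problem}
\min_{y\in\R^{np}}\ G(y)=\sum_{i=1}^n g_i(y_i)\quad\text{s.t.}\quad y_1=\cdots=y_n,
\end{equation}
with local constraints absorbed into $g_i$. Agent $i$ gives weight $w_{ij}\ge0$ to agent $j\ne i$, and the Laplacian is defined by $(\Lap y)_i=\sum_jw_{ij}(y_i-y_j)$.

\begin{assumption}\label{ass:graph}
The digraph of positive weights is strongly connected and balanced, i.e., $\one^\T\Lap=0$.
\end{assumption}

\begin{assumption}\label{ass:convex}
Each $g_i$ is proper, closed and convex. There is a KKT point, i.e., a pair $(y^*,\lambda^*)$ with $y_1^*=\cdots=y_n^*$, $\sum_i\lambda_i^*=0$ and $\lambda^*\in\partial G(y^*)$.
\end{assumption}

Assumption~\ref{ass:graph} is in force throughout. It covers $\Lap=I-P$ for every irreducible doubly stochastic $P$. Let $S=(\Lap+\Lap^\T)/2$ and $K=(\Lap-\Lap^\T)/2$. Then $K\one=0$ and $\|y\|_S^2=\frac12\sum_{i,j}w_{ij}(y_i-y_j)^2$ on $\R^n$. Define
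\[
\mu=\min_i\lambda_{\min}(S_{(i)}),\qquad
\kappa=\max_{\|a\|_S=\|b\|_S=1}|a^\T Kb|,
\]
where $S_{(i)}$ is $S$ without row and column $i$. The grounded eigenvalue $\mu$ is positive, and $\kappa=0$ exactly when $\Lap$ is symmetric. For $y\in\R^n$,
\begin{equation}\label{ground}
\min_iy_i\le0\le\max_iy_i\ \Longrightarrow\ \mu\|y\|^2\le\|y\|_S^2 .
\end{equation}
Indeed, $\mu\|y-c\one\|^2\le\|y\|_S^2$ holds for $c=\min_iy_i$ and $c=\max_iy_i$, and the left side is convex in $c$.

\subsection{Algorithm Description}
For $\eta,\rho,\beta>0$, consider
\begin{subequations}\label{alg}
\begin{align}
y_{k+1}&=\argmin_y\Big\{G(y)-\langle\lambda_k-\rho\Lap y_k,y\rangle\notag\\
&\hspace{22mm}+\frac\eta2\|y-y_k\|^2\Big\},\\
\lambda_{k+1}&=\lambda_k-\beta\Lap y_{k+1}.\label{dualstep}
\end{align}
\end{subequations}
A starting point is \emph{admissible} if $y_0\in\operatorname{dom}G$ and $\sum_i\lambda_{i,0}=0$. The iteration analyzed in \cite{qiu} has $\beta=\rho$. We call $(\eta,\rho,\beta)$ \emph{universal in dimension $p$} if $(y_k,\lambda_k)$ converges to a KKT point for every problem satisfying Assumption~\ref{ass:convex} and every admissible start. If $\Lap$ is symmetric, $\beta=\rho$ and $\eta I\succ\rho\Lap$, then \eqref{alg} is the primal--dual method of \cite{cp}, and the parameters are universal in every dimension \cite{cp,he}.

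Our first negative result covers the larger family
\begin{equation}\label{family}
\begin{aligned}
s_{k+1}&:=\lambda_k-By_k-H(y_{k+1}-y_k)\in\partial G(y_{k+1}),\\
\lambda_{k+1}&=\lambda_k-My_{k+1}.
\end{aligned}
\end{equation}
Here $H\succ0$ is diagonal, $B,M\in\R^{n\times n}$ have zero row and column sums, and $\operatorname{rank}M=n-1$. Iteration \eqref{alg} is the case $H=\eta I$, $B=\rho\Lap$, $M=\beta\Lap$.

\subsection{Divergence Analysis}
In this subsection, each $g_i$ is a convex quadratic form or the indicator function of a subspace, so the iteration is linear. We say that it \emph{diverges} if $\limsup_k\|y_k\|^{1/k}>1$ for all admissible starts outside a proper subspace. Put
\[
Y(z)=\frac{M}{z-1}+\frac Bz+\frac{z-1}{z}H .
\]

\begin{lemma}\label{lem:mode}
Suppose that $|z|>1$, $y\ne0$, and $(y,-Y(z)y)$ lies in the complexified graph of $\partial G$. Then \eqref{family} diverges.
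\end{lemma}
\begin{proof}
Substitution shows that $(y,-\frac z{z-1}My)$ is an eigenvector, with eigenvalue $z$, of the update map on the complexified space of admissible starts. Hence $(y_k,\lambda_k)$ grows exponentially from every start not annihilated by a corresponding left eigenvector. Since $\lambda_k=\lambda_0-M\sum_{j=1}^ky_j$, this forces $\limsup_k\|y_k\|^{1/k}>1$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $p\ge2$ and $M\ne M^\T$. For every $B$ and $H$, there are positive definite quadratic forms $g_i$ for which \eqref{family} diverges.
\end{theorem}
\begin{proof}
It suffices to take $p=2$, as further coordinates can be decoupled. Relabel the agents so that $r=M^\T e_1$ and $c=Me_1$ differ. Both vectors are nonzero, because $M$ and $M^\T$ have kernel $\operatorname{span}\{\one\}$. Let $h=\one^\T H\one$. For $a\in\R^n$, put
\[
\chi(\zeta)=(h\zeta^2+a^\T Ma)(\zeta+M_{11})-(a^\T r)(a^\T c).
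\]
We first choose $a$ so that $\chi$ has a root with positive real part. By Vieta's formulas, the roots satisfy
\[
(a^\T r)(a^\T c)=-h(\zeta_1+\zeta_2)(\zeta_1+\zeta_3)(\zeta_2+\zeta_3).
\]
The right side is nonnegative if no root has positive real part. If $M_{11}\ne0$, then $r$ and $c$ share a nonzero entry, so neither is a positive multiple of the other. The choice $a=r/\|r\|-c/\|c\|$ then makes the left side negative. If $M_{11}=0$, choose $a$ so that the left side is nonzero. The roots then sum to zero and include a nonzero real root, so one has positive real part.

Write $y_i=(\xi_i,\psi_i)$. For $\varepsilon>0$, define
\[
g_i(\xi_i,\psi_i)=\frac{\varepsilon^2}{2}\xi_i^2+\frac{(\psi_i-\varepsilon a_i\xi_i)^2}{2\varepsilon C_{ii}},
\]
where $C=\operatorname{diag}(1,\varepsilon,\ldots,\varepsilon)$. Let $A=\operatorname{diag}(a)$ and $t=\nabla_\psi G$. Then $\psi=\varepsilon(A\xi+Ct)$ and $\nabla_\xi G=\varepsilon^2\xi-\varepsilon At$. By Lemma~\ref{lem:mode}, we need $|z|>1$ and $(\xi,t)\ne0$ with
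\begin{align*}
Y(z)\xi+\varepsilon^2\xi-\varepsilon At&=0,\\
\varepsilon Y(z)(A\xi+Ct)+t&=0.
\end{align*}
Set $z=1+\varepsilon\zeta$ with $\re\zeta>0$, and let $\Pi=\one\one^\T/n$. Multiply the first equation by the invertible matrix $\varepsilon(I-\Pi)+\Pi/\varepsilon$. As $\varepsilon\to0$, we have $\varepsilon Y(z)\to M/\zeta$ and $\Pi Y(z)/\varepsilon\to\zeta\Pi H$. The coefficient matrix is holomorphic in $\zeta$ and converges locally uniformly to that of
\begin{align*}
M\xi/\zeta+\Pi(\zeta H\xi-At)&=0,\\
M(A\xi+e_1t_1)/\zeta+t&=0.
\end{align*}
The first limit equation says that $\xi=\sigma\one$ and $h\zeta\sigma=a^\T t$ for some scalar $\sigma$. Eliminating $t$ with the second leaves
\[
\begin{bmatrix}h\zeta^2+a^\T Ma&a^\T c\\ a^\T r&\zeta+M_{11}\end{bmatrix}
\begin{bmatrix}\sigma\\ t_1\end{bmatrix}=0 .
\]
Thus, on $\re\zeta>0$, the limit determinant vanishes exactly at the roots of $\chi$. By Hurwitz's theorem on zeros of holomorphic limits, the original determinant has a zero with $\re\zeta>0$ for all small $\varepsilon$. There $|z|>1$.
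\end{proof}

These costs depend on the stepsizes. With one more dimension, one problem suffices for all stepsizes with $\beta/\rho$ bounded below. We use the following test.

\begin{lemma}\label{lem:test}
Let $G$ be the indicator function of a subspace $U=U_1\times\cdots\times U_n$, with orthogonal projector $P_U$. Let $\ell\ne0$ be an eigenvalue of $P_U\Lap|_U$. If \eqref{alg} does not diverge, then
\begin{equation}\label{test}
\rho|\ell|\le2\eta,\qquad \beta\eta\sin^2(\arg\ell)\le\rho^2\re\ell .
\end{equation}
\end{lemma}
\begin{proof}
Let $y$ be an eigenvector and $\omega=1/(z-1)$. The condition $P_UY(z)y=0$ reads $\beta\omega^2+(\beta+\rho)\omega+\eta/\ell=0$, and $|z|>1$ means $\re\omega>-\frac12$. The roots are $(-\beta-\rho\pm\phi)/(2\beta)$, where $\phi^2=(\beta+\rho)^2-4\beta\eta/\ell$. Lemma~\ref{lem:mode} therefore gives $|\re\phi|\le\rho$. Hence $\re(\phi^2)\le\rho^2-(\im(\phi^2))^2/(4\rho^2)$, which is
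\[
\eta\re\frac1\ell\ge\frac{2\rho+\beta}{4}+\frac{\beta\eta^2}{\rho^2}\Big(\im\frac1\ell\Big)^2 .
\]
The two terms on the right give the two bounds.
\end{proof}

\begin{theorem}\label{thm:three}
Let $\Lap\ne\Lap^\T$ and $\gamma>0$. There are planes $U_i\subset\R^3$ such that, with $g_i$ their indicator functions, \eqref{alg} diverges for all $\eta,\rho>0$ and all $\beta\ge\gamma\rho$.
\end{theorem}
\begin{proof}
Choose $a,b\in\R^n$ with $\nu=a^\T Kb\ne0$. By Gram--Schmidt, we may take them orthonormal for $S$. Let
\[
U_i=\{(\xi,\xi',\psi):\psi=\varepsilon(a_i\xi+b_i\xi')\}.
\]
Let $D\in\R^{n\times2n}$ be block diagonal with blocks $[a_i\ b_i]$. In the coordinates $(\xi_i,\xi_i')$, the matrix of $P_U\Lap|_U$ is
\[
(I+\varepsilon^2D^\T D)^{-1}(\Lap\otimes I_2+\varepsilon^2D^\T\Lap D).
\]
At $\varepsilon=0$, zero is a semisimple double eigenvalue, with left and right eigenspace $\one\otimes\R^2$. First-order perturbation theory \cite[Ch.~II]{kato} shows that it splits into eigenvalues $\varepsilon^2(\omega+o(1))$, where $\omega$ ranges over the eigenvalues of
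\[
\frac1n[a\ b]^\T\Lap[a\ b]=\frac1n\begin{bmatrix}1&\nu\\-\nu&1\end{bmatrix}.
\]
So there is an eigenvalue $\ell_\varepsilon\to0$ with $\sin^2(\arg\ell_\varepsilon)\to\nu^2/(1+\nu^2)$. Another eigenvalue $\ell'_\varepsilon$ tends to a nonzero eigenvalue of $\Lap$. If some parameters with $\beta\ge\gamma\rho$ avoid divergence, then \eqref{test} gives
\[
\sin^2(\arg\ell_\varepsilon)\le\frac{2|\ell_\varepsilon|}{\gamma|\ell'_\varepsilon|}.
\]
This inequality does not involve $\eta,\rho,\beta$, and it fails for small $\varepsilon$.
\end{proof}

\subsection{Convergence Analysis}
Now let $p=1$, let Assumption~\ref{ass:convex} hold, and suppose that
\begin{equation}\label{steps}
\begin{gathered}
4\rho\max_i\Lap_{ii}\le\eta,\qquad\beta\le\rho,\\
80\,\beta\eta\min\{1,\kappa^2\}\le\mu\rho^2 .
\end{gathered}
\end{equation}
These inequalities can be met on every network. The last one permits $\beta=\rho$ whenever $\kappa^2\le\mu\rho/(80\eta)$. For an admissible start and $k\ge1$, put
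\[
u_k=y_k-y_{k-1},\qquad r_k^2=\|u_k\|^2+\|y_k\|_S^2 .
\]

We normalize at a KKT point. Replace $g_i(t)$ by $[g_i(y_i^*+t)-g_i(y_i^*)-\lambda_i^*t]/\eta$. Replace $y_k$, $\lambda_k$, $\Lap$, $\beta$ by $y_k-y^*$, $(\lambda_k-\lambda^*)/\eta$, $\rho\Lap/\eta$, $\beta/\rho$, respectively. This changes $r_k$ by a bounded factor, and \eqref{alg} and \eqref{steps} now hold with $\eta=\rho=1$. In particular, $\Lap_{ii}\le\frac14$, $\mu\le\frac14$ and $S\preceq\frac12I$. Moreover, $g_i\ge g_i(0)=0$, $g_i^*\ge0$, and
\begin{equation}\label{norm}
\begin{gathered}
s_k=\lambda_{k-1}-\Lap y_{k-1}-u_k\in\partial G(y_k),\\
\one^\T(s_k+u_k)=0 .
\end{gathered}
\end{equation}
The next three lemmas use these variables. In the proofs of the first two, we drop the index $k$ and mark the index $k+1$ by $+$.

For $y\in\operatorname{dom}G$, define the gain available from a common shift of all local variables,
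\[
\Phi(y)=G(y)-\inf_{c\in\R}G(y-c\one)\in[0,G(y)].
\]
It controls motion along $\one$, which $\|\cdot\|_S$ does not detect.

\begin{lemma}\label{lem:shift}
For $k\ge1$,
\[
2\Phi(y_{k+1})-2\Phi(y_k)\le-\|u_{k+1}\|^2+\|u_{k+1}\|_S^2/\mu .
\]
\end{lemma}
\begin{proof}
By reflecting all variables, we may assume $\sigma=\one^\T s^+\ge0$. Let $m=\min_i(y_i-y_i^+)$. We claim that
\begin{equation}\label{shift}
\Phi(y^+)\le\Phi(y)-m\sigma .
\end{equation}
Put $\Delta_c=G(y^+)-G(y^+-c\one)$. Since $\Delta_c\le c\sigma$ and $\Delta_0=0$, we have $\Phi(y^+)=\sup_{c\ge0}\Delta_c$. Fix $c\ge0$ with $\Delta_c$ finite. If $c+m\le0$, then $\Delta_c\le-m\sigma\le\Phi(y)-m\sigma$.

Otherwise, the points $y_i^++m$ and $y_i-c-m$ lie in $[y_i^+-c,\,y_i]$ and have the same sum as its endpoints. By convexity,
\[
g_i(y_i^++m)+g_i(y_i-c-m)\le g_i(y_i^+-c)+g_i(y_i).
\]
Summing over $i$ gives
\begin{align*}
\Phi(y)&\ge G(y)-G(y-(c+m)\one)\\
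&\ge G(y^++m\one)-G(y^+-c\one)\ge\Delta_c+m\sigma .
\end{align*}
This proves \eqref{shift}. By \eqref{norm},
\[
-2m\sigma=2m\one^\T u^+\le\|u^++m\one\|^2-\|u^+\|^2 .
\]
The vector $u^++m\one$ has a zero entry, so \eqref{ground} applies to it.
\end{proof}

With $\alpha=\min\{\beta,\mu/20\}$, define
\begin{align*}
Q_k&=G^*(s_k)+\langle u_k,y_k\rangle=\langle s_k+u_k,y_k\rangle-G(y_k),\\
F_k&=\tfrac12\|u_k\|^2+\big(\tfrac\beta2+\tfrac\alpha4\big)\|y_k\|_S^2+\alpha\big(Q_k+4\Phi(y_k)\big).
\end{align*}

\begin{lemma}\label{lem:lyap}
For $k\ge1$, we have $F_k\ge0$ and
\begin{equation}\label{descent}
F_{k+1}\le F_k-\tfrac18\alpha\beta\,r_{k+1}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $c$ be the point of $[\min_iy_i,\max_iy_i]$ nearest to zero, and let $\hat y=y-c\one$. Then $\hat y_i=\theta_iy_i$ with $\theta_i\in[0,1]$, so $g_i(\hat y_i)\le\theta_ig_i(y_i)\le s_i\hat y_i$. By \eqref{norm} and \eqref{ground},
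\begin{align*}
Q+\Phi(y)&\ge\langle s+u,\hat y\rangle-G(\hat y)\\
&\ge\langle u,\hat y\rangle\ge-\|u\|\,\|y\|_S/\sqrt\mu .
\end{align*}
Young's inequality and $\alpha^2/(2\mu)\le\alpha/4$ give $F\ge0$.

For the decrease, put $\delta=u^+-u$ and
\[
q=u^++\alpha y=(1-\alpha)u^++\alpha y^+ .
\]
Monotonicity of $\partial G$ and $y^+\in\partial G^*(s^+)$ imply
\[
\alpha\big(G^*(s^+)-G^*(s)\big)\le\langle s^+-s,q\rangle .
\]
By \eqref{norm} and \eqref{dualstep}, $s^+-s=-\delta+\Lap\delta-\Lap(u^++\beta y)$. Also,
\begin{align*}
2\langle\delta,u^+\rangle&=\|u^+\|^2-\|u\|^2+\|\delta\|^2,\\
\langle\delta,y\rangle&=\langle u^+,y^+\rangle-\langle u,y\rangle-\|u^+\|^2 .
\end{align*}
Substituting these identities yields
\begin{align}
&\tfrac12\|u^+\|^2-\tfrac12\|u\|^2+\alpha(Q^+-Q)\notag\\
&\quad\le\alpha\|u^+\|^2+\langle\delta,\Lap^\T q\rangle-\tfrac12\|\delta\|^2\notag\\
&\qquad-\langle\Lap(u^++\beta y),q\rangle .\label{energy}
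\end{align}
By balance, $(\Lap^\T q)_j=\sum_iw_{ij}(q_j-q_i)$ and $\sum_iw_{ij}\le\frac14$. The Cauchy--Schwarz inequality then gives
\[
\langle\delta,\Lap^\T q\rangle-\tfrac12\|\delta\|^2\le\tfrac12\|\Lap^\T q\|^2\le\tfrac14\|q\|_S^2 .
\]
Expanding with $\Lap=S+K$, we obtain
\begin{align*}
&\tfrac14\|q\|_S^2-\langle\Lap(u^++\beta y),q\rangle\\
&\quad=-\tfrac34\|u^+\|_S^2-\alpha\big(\beta-\tfrac\alpha4\big)\|y\|_S^2\\
&\qquad-\big(\beta+\tfrac\alpha2\big)\langle Sy,u^+\rangle-(\beta-\alpha)\langle Ky,u^+\rangle,
\end{align*}
where $2\langle Sy,u^+\rangle=\|y^+\|_S^2-\|y\|_S^2-\|u^+\|_S^2$. Insert these relations into \eqref{energy} and add $2\alpha$ times the inequality of Lemma~\ref{lem:shift}. This gives
\begin{align*}
F^+-F\le{}&-\alpha\|u^+\|^2-\tfrac34\alpha\beta\|y\|_S^2\\
&-\big(\tfrac34-\tfrac\beta2-\tfrac\alpha4-\tfrac{2\alpha}{\mu}\big)\|u^+\|_S^2\\
&+(\beta-\alpha)\kappa\|y\|_S\|u^+\|_S .
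\end{align*}
The bracket in the second line is at least $\frac14-\frac1{320}-\frac1{10}>\frac18$. The last term is at most $\frac18\|u^+\|_S^2+2(\beta-\alpha)^2\kappa^2\|y\|_S^2$.

We have $2(\beta-\alpha)^2\kappa^2\le\alpha\beta/2$. This is clear if $\alpha=\beta$. If $\alpha=\mu/20<\beta$, then \eqref{steps} forces $\kappa<1$ and $\beta\kappa^2\le\alpha/4$, which suffices. Therefore
\[
F^+-F\le-\alpha\|u^+\|^2-\tfrac14\alpha\beta\|y\|_S^2 .
\]
Since $(r^+)^2\le2\|u^+\|^2+2\|y\|_S^2$, inequality \eqref{descent} follows.
\end{proof}

The function $F_k$ need not control the distance from $\lambda_k$ to a particular multiplier. For that we use a maximum principle.

\begin{lemma}\label{lem:max}
Let $k_0<k_1$ and $\|\lambda_{k_0}\|_\infty\le\theta$. Suppose that there are agents $i,j$ such that, for all $k_0<k\le k_1$,
\[
\|s_k-\lambda_k\|_\infty\le\theta,\qquad y_{i,k}\le0\le y_{j,k}.
\]
Then $\|\lambda_{k_1}\|_\infty\le C_0\theta$, where $C_0=1+\sqrt n/\mu$.
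\end{lemma}
\begin{proof}
Let $v_k=\beta\sum_{t=k_0+1}^ky_t$, so that $\Lap v_k=\lambda_{k_0}-\lambda_k$. Let $\hat v$ be the entrywise maximum of $v_{k_0},\ldots,v_{k_1}$. Then $\hat v\ge0$ and $\hat v_i=0$.

Suppose that $\hat v_l>0$, and let $k$ be the first time this value is attained. Then $y_{l,k}>0$, so $s_{l,k}\ge0$ and $\lambda_{l,k}\ge-\theta$. Since the off-diagonal entries of $\Lap$ are nonpositive, $(\Lap\hat v)_l\le(\Lap v_k)_l\le2\theta$. By \eqref{ground},
\[
\mu\|\hat v\|^2\le\langle\hat v,\Lap\hat v\rangle\le2\theta\sqrt n\,\|\hat v\| .
\]
The same argument with agent $j$ bounds the entrywise minimum. Hence $\|\Lap v_{k_1}\|_\infty\le\frac12\|v_{k_1}\|_\infty\le\theta\sqrt n/\mu$.
\end{proof}

We state the resulting theorem in the original variables.

\begin{theorem}\label{thm:one}
Let $p=1$, and let Assumptions~\ref{ass:graph} and~\ref{ass:convex} and condition \eqref{steps} hold. From every admissible start, the iterates of \eqref{alg} converge to a KKT point, and $\sum_{j\ge k}r_j^2=O(1/k)$. Moreover,
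\[
|G(y_k)-G(y^*)|+\|y_k\|_S=O(r_k)=O(1/\sqrt k).
\]
The implied constants may depend on the problem, the network, the parameters and the start.
\end{theorem}
\begin{proof}
We work in the normalized variables. Lemma~\ref{lem:lyap} gives $r_k\to0$. Hence $s_k-\lambda_{k-1}\to0$ and $s_k-\lambda_k\to0$.

\emph{Boundedness.} Let $\bar y_k=\one^\T y_k/n$ and $E_k=\|y_k-\bar y_k\one\|_\infty$, so that $E_k=O(r_k)$. If $\bar y_k>E_k$, then all entries of $y_k$ are positive. In that case $s_k\ge0$, and \eqref{norm} gives $\bar y_k\le\bar y_{k-1}$. Together with the reflected statement, this shows
\begin{equation}\label{mean}
|\bar y_k|\le\max\{|\bar y_{k-1}|,E_k\}.
\end{equation}
So $y_k$ is bounded, and so is $G^*(s_k)\le F_1/\alpha+\|u_k\|\|y_k\|$.

Suppose that every $g_i$ is finite at some $t_i>0$. Then $t_is_{i,k}\le g_i(t_i)+G^*(s_k)$, so every entry of $s_k$ is bounded above. Since $\one^\T s_k\to0$, both $s_k$ and $\lambda_k$ are bounded. The same holds if every $g_i$ is finite at some negative point. In the remaining case, there are agents $i,j$ with $y_{i,k}\le0\le y_{j,k}$ for all $k$. Lemma~\ref{lem:max} with $k_0=1$ and a large $\theta$ then bounds $\lambda_k$, and hence $s_k$.

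\emph{Rates.} By boundedness and \eqref{norm},
\begin{align*}
G(y_k)+G^*(s_k)&=\langle s_k+u_k,y_k-\bar y_k\one\rangle-\langle u_k,y_k\rangle\\
&=O(r_k).
\end{align*}
Both terms on the left are nonnegative, and $\Phi\le G$, so $F_k=O(r_k)$. Now \eqref{descent} gives $F_k\ge F_{k+1}+cF_{k+1}^2$ for some $c>0$. As long as $F_{k+1}>0$, this implies
\[
\frac1{F_{k+1}}-\frac1{F_k}\ge\frac{c}{1+cF_1}.
\]
Thus $F_k=O(1/k)$, and summing \eqref{descent} gives $\sum_{j>k}r_j^2=O(1/k)$. The original objective error equals $\eta G(y_k)+\langle\lambda^*,y_k\rangle$, with the original $\eta$ and $\lambda^*$. It is $O(r_k)$ because $\one^\T\lambda^*=0$.

\emph{Convergence.} The graph of $\partial G$ is closed, so every cluster point of $(y_k,\lambda_k)$ is a KKT point. Normalize at one of them, so that $(0,0)$ is a cluster point. Then \eqref{mean} gives $y_k\to0$.

Suppose that $\lambda_k$ has a cluster point $\lambda'\ne0$. Then $\lambda'\in\partial G(0)$ and $\one^\T\lambda'=0$, so $\lambda_i'\ge b$ and $\lambda_j'\le-b$ for some $i,j$ and $b>0$. By monotonicity of $\partial g_i$ and $\partial g_j$,
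\begin{equation}\label{signs}
\|s_k\|_\infty<b\ \Longrightarrow\ y_{i,k}\le0\le y_{j,k}.
\end{equation}
Take $0<\theta<b/(C_0+1)$. Choose $k_0$ such that $\|\lambda_{k_0}\|_\infty\le\theta$, and such that $\|s_k-\lambda_k\|_\infty$ and $\|s_k-\lambda_{k-1}\|_\infty$ are at most $\theta$ for $k>k_0$. If $\|\lambda_t\|_\infty\le C_0\theta$ for $k_0\le t<k$, then $\|s_t\|_\infty<b$ for $k_0<t\le k$. By \eqref{signs} and Lemma~\ref{lem:max}, $\|\lambda_k\|_\infty\le C_0\theta$. By induction this holds for all $k\ge k_0$, contradicting $\lambda'_i\ge b$. Hence $\lambda_k\to0$.
\end{proof}

Theorems~\ref{thm:two} and~\ref{thm:one}, together with the known symmetric case, answer our question.

\begin{corollary}
Under Assumption~\ref{ass:graph}, iteration \eqref{alg} has universal parameters in dimension $p$ if and only if $p=1$ or $\Lap=\Lap^\T$.
\end{corollary}

\section{Extension to Economic Dispatch}\label{sec:ed}

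\subsection{Problem Formulation}
Let $x_i\in\R^p$ be the output at bus $i$ and $d_i$ its share of the demand. Thus $p$ counts the balanced commodities or time periods. With capacity constraints absorbed into the costs $f_i$, the problem is
\begin{equation}\label{ed}
\min_x\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(x_i-d_i)=0 .
\end{equation}

\begin{assumption}\label{ass:ed}
Each $f_i$ is proper, closed and convex. Problem \eqref{ed} has a solution $x^*$ and a feasible point in the relative interior of $\operatorname{dom}f$.
\end{assumption}

\subsection{Primal-Dual Relationship}
As in \cite{qiu}, put $g_i(t)=f_i^*(-t)+\langle t,d_i\rangle$. Then $d-x\in\partial G(y)$ if and only if $-y\in\partial f(x)$. Hence the KKT points of \eqref{problem} are the pairs $(y^*,d-x^*)$ formed from an optimal price and an optimal dispatch. They exist by Assumption~\ref{ass:ed}. With $J_k(x)=y_k+(x-d+\lambda_k-\rho\Lap y_k)/\eta$, the dispatch iteration is
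\begin{equation}\label{edalg}
\begin{aligned}
x_{k+1}&=\argmin_x\big\{f(x)+\tfrac\eta2\|J_k(x)\|^2\big\},\\
y_{k+1}&=J_k(x_{k+1}),\qquad\lambda_{k+1}=\lambda_k-\beta\Lap y_{k+1}.
\end{aligned}
\end{equation}
Its optimality condition is $-y_{k+1}\in\partial f(x_{k+1})$, so it coincides with \eqref{alg}, with $s_k=d-x_k$.

For an irreducible doubly stochastic $P$ and a penalty $c>0$, Tracking-ADMM \cite{falsone} starts from $t_0=x_0-d$ and reads
\begin{align*}
x_{k+1}&=\argmin_x\big\{f(x)+\langle Py_k,x\rangle\\
&\hspace{20mm}+\tfrac c2\|x-x_k+Pt_k\|^2\big\},\\
t_{k+1}&=Pt_k+x_{k+1}-x_k,\quad y_{k+1}=Py_k+ct_{k+1}.
\end{align*}
Put $\lambda_k=d-x_k+Pt_k+(P-P^2)y_k/c$. Substitution gives \eqref{family} with $s_k=d-x_k$, $H=I/c$, $B=(I-P^2)/c$ and $M=(I-P)^2/c$.

\subsection{Convergence Analysis}

\begin{theorem}
Let $p=1$, and let Assumptions~\ref{ass:graph} and~\ref{ass:ed} and condition \eqref{steps} hold. From every admissible start, the sequence $x_k$ in \eqref{edalg} converges to an optimal dispatch, the local prices converge to a common optimal price, and
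\[
|f(x_k)-f(x^*)|+\Big|\sum_{i=1}^n(x_{i,k}-d_i)\Big|=O(1/\sqrt k).
\]
\end{theorem}
\begin{proof}
Convergence follows from Theorem~\ref{thm:one}, since $x_k=d-s_k$ and $s_k-\lambda_k\to0$. The mismatch is $\one^\T(x_k-x^*)=\eta\one^\T u_k=O(r_k)$. By convexity,
\[
\langle y^*,x^*-x_k\rangle\le f(x_k)-f(x^*)\le\langle y_k,x^*-x_k\rangle .
\]
The left side is a fixed multiple of the mismatch. On the right, write $y_k=\bar y_k\one+O(r_k)$ and use boundedness. Both sides are therefore $O(r_k)$.
\end{proof}

\begin{theorem}
Let $p\ge2$. For every non-symmetric $\Lap$ and all $\eta,\rho,\beta>0$, there are positive definite quadratic costs such that \eqref{edalg} satisfies
\[
\limsup_{k\to\infty}\big(f(x_k)-f(x^*)\big)^{1/k}>1
\]
from almost every admissible start. The same holds for Tracking-ADMM, for every non-symmetric $P$, every $c>0$ and almost every $(x_0,y_0)$.
\end{theorem}
\begin{proof}
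Take $g_i$ from Theorem~\ref{thm:two}, $f_i=g_i^*$ and $d=0$. Then $x^*=0$ and $f(x_k)=G(y_k)$, which proves the first claim.

For Tracking-ADMM, put $\Lap=I-P$. This matrix is invertible on $\one^\perp$, so $M=\Lap^2/c$ has rank $n-1$. The skew part of $\Lap^2$ is $SK+KS$. It is nonzero because $\operatorname{tr}(K^\T(SK+KS))=2\operatorname{tr}(K^\T SK)>0$. Hence Theorem~\ref{thm:two} applies. Finally, the linear map $(x_0,y_0)\mapsto(y_0,\lambda_0)$ is onto the space of admissible starts.
\end{proof}

\section{Examples}\label{sec:ex}
The examples below are solved analytically. The first illustrates Theorem~\ref{thm:three}, and the other two establish the tightness of \eqref{steps}.

\emph{A nearly symmetric triangle.} Let $n=3$, $w_{j,j+1}=0.35$ and $w_{j,j-1}=0.30$. The nonzero eigenvalues of $\Lap$ are $\ell_1=0.975-0.025\sqrt3\,\mathrm i$ and $\bar\ell_1$. Let $U_j$ be the plane with normal $\nu_j=(\varepsilon\cos\vartheta_j,\varepsilon\sin\vartheta_j,-1)$, where $\vartheta_j=2\pi j/3$. Apply $(\Lap-\ell I)^{-1}$ to the vector $(e^{\mathrm i\vartheta_j}\nu_j)_j$. The result lies in the complexification of $U$, and is thus an eigenvector of $P_U\Lap|_U$, when
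\[
\frac{\varepsilon^2}{2}\Big(\frac1\ell+\frac1{\ell-\bar\ell_1}\Big)+\frac1{\ell-\ell_1}=0 .
\]
For $\varepsilon=0.02$, the roots are $2\cdot10^{-4}\ell_1$ and $\bar\ell_1$, up to relative errors below $10^{-3}$. With $\beta=\rho$, test \eqref{test} requires $\rho/\eta>9$ for the first root and $\rho/\eta<2.1$ for the second. The iteration therefore diverges for all $\eta$ and $\rho$.

\emph{Biased rings.} Let $p=1$, $n\ge3$, $w_{j,j+1}=a$ and $w_{j,j-1}=b$, with $a>b\ge0$. Then
\[
\mu=(a+b)\Big(1-\cos\frac\pi n\Big),\qquad\kappa=\frac{a-b}{a+b}\cot\frac\pi n .
\]
The first Fourier eigenvalue $\ell_1$ of $\Lap$ satisfies $\re\ell_1\le4\mu$ and $|\tan\arg\ell_1|=\kappa$. By Lemma~\ref{lem:test} with $G=0$, universal parameters must obey
\[
\beta\eta\min\{1,\kappa^2\}\le8\mu\rho^2 .
\]
So the last inequality of \eqref{steps} is tight within a factor of $640$, for every size and bias. The instability used here is the discrete form of the one in \cite{tegling}.

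\emph{A well-connected network.} Let $p=1$. Take $N$ load buses, with mutual weights $1/N$, and three generators, so that $n=N+3$. Generator 1 gives weight $1/N$ to each load, $w_{21}=w_{32}=1$, and each load gives weight $1/N$ to generator 3.

On zero-sum vectors supported on the loads, $S$ acts as $1+1/N$ and $K$ vanishes. On vectors that are constant on the loads, the bilinear forms of $S$ and $K$ are those of the directed four-cycle. Hence $\kappa=1$, and the spectral gap of $S$ is at least $1-\cos(\pi/4)>\frac14$. A vector with a zero entry satisfies $\|y\|^2\le n\|y-\bar y\one\|^2$, so $\mu\ge1/(4n)$. The test vector that vanishes at one generator and equals one elsewhere gives $\mu\le1/(n-1)$.

Let $\beta\le\rho$ and $\theta=\sqrt{\beta/(\eta N)}$. Set $g_i=0$ at the loads and $g_i(t)=\beta t^2/\theta$ at the generators. Write $Y(z)=m\Lap+hI$, where $m=\beta/(z-1)+\rho/z$ and $h=\eta(z-1)/z$. A mode that is constant on the loads exists when
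\[
\Big(1+\frac{Nh}{m}\Big)\Big(1+\frac{h+2\beta/\theta}{m}\Big)^3=1 .
\]
Put $z=1+\theta\zeta$ and $\tau=\rho/\sqrt{\beta\eta N}\ge\theta$. Then $Nh/m=\zeta^2/(z+\tau\zeta)$ and $\beta/(\theta m)=\zeta z/(z+\tau\zeta)$. As $\tau\to0$ and $N\to\infty$, the equation tends locally uniformly to $(1+\zeta^2)(1+2\zeta)^3=1$, that is,
\[
\zeta(8\zeta^4+12\zeta^3+14\zeta^2+13\zeta+6)=0 .
\]
The third Hurwitz determinant of the quartic is $12\cdot14\cdot13-8\cdot13^2-12^2\cdot6=-32$, so some root has positive real part. By Hurwitz's theorem and Lemma~\ref{lem:mode}, there is an absolute constant $C$ such that \eqref{alg} diverges whenever $N\ge C$ and $\beta\eta\ge C\mu\rho^2$. Thus \eqref{steps} is again tight up to a constant, although the spectral gap exceeds $\mu$ by a factor of order $n$.

\section{Conclusion}\label{sec:end}
The linearized method of multipliers can be tuned for all convex costs exactly when the weights are symmetric or the local variable is scalar. Single-commodity dispatch keeps its non-ergodic rates on any strongly connected balanced digraph. With a second commodity or time period, an arbitrarily small asymmetry destabilizes some quadratic problem. We have not determined the exact scalar stepsize region of each individual network. Nor do we know whether, for $p\ge2$, one problem can defeat all three parameters when $\beta/\rho$ may be arbitrarily small.

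\begin{thebibliography}{99}
\bibitem{shi} W. Shi, Q. Ling, G. Wu, and W. Yin, ``A proximal gradient algorithm for decentralized composite optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.
\bibitem{nedic} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Improved convergence rates for distributed resource allocation,'' in \emph{Proc. IEEE CDC}, 2018.
\bibitem{falsone} A. Falsone, I. Notarnicola, G. Notarstefano, and M. Prandini, ``Tracking-ADMM for distributed constraint-coupled optimization,'' \emph{Automatica}, vol.~117, 2020.
\bibitem{qiu} C. Qiu and Z. Lin, ``Non-ergodic convergence algorithms for distributed consensus and coupling-constrained optimization,'' arXiv:2511.19714, 2025.
\bibitem{gharesifard} B. Gharesifard and J. Cort\'es, ``Distributed continuous-time convex optimization on weight-balanced digraphs,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{kia} S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol.~55, 2015.
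\bibitem{zengyin} J. Zeng and W. Yin, ``ExtraPush for convex smooth decentralized optimization over directed networks,'' arXiv:1511.02942.
\bibitem{zeng} J. Zeng, T. He, and M. Wang, ``A fast proximal gradient algorithm for decentralized composite optimization over directed networks,'' arXiv:1609.03784.
\bibitem{deng} Z. Deng, S. Liang, and Y. Hong, ``Distributed continuous-time algorithms for resource allocation problems over weight-balanced digraphs,'' \emph{IEEE Trans. Cybern.}, vol.~48, 2018.
\bibitem{tegling} E. Tegling, B. Bamieh, and H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' arXiv:2203.11708.
\bibitem{aybat} N. S. Aybat and E. Yazdandoost Hamedani, ``A distributed ADMM-like method for resource sharing over time-varying networks,'' \emph{SIAM J. Optim.}, vol.~29, 2019.
\bibitem{khatana} V. Khatana and M. V. Salapaka, ``DC-DistADMM: ADMM algorithm for constrained optimization over directed graphs,'' arXiv:2003.13742.
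\bibitem{kovalev} D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, ``Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks,'' arXiv:2405.18031.
\bibitem{marsden} R. Krechetnikov and J. E. Marsden, ``Dissipation-induced instabilities in finite dimensions,'' \emph{Rev. Mod. Phys.}, vol.~79, 2007.
\bibitem{zames} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, 1968.
\bibitem{harrison} J. M. Harrison and M. I. Reiman, ``Reflected Brownian motion on an orthant,'' \emph{Ann. Probab.}, vol.~9, 1981.
\bibitem{cp} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol.~40, 2011.
\bibitem{he} B. He and X. Yuan, ``Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective,'' \emph{SIAM J. Imaging Sci.}, vol.~5, 2012.
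\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd~ed. Springer, 1976.
\end{thebibliography}
\end{document}
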